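# E-statistics, recurrence and Stein's paradox

Claude

*Autonomous unpublished manuscript*

**Abstract.** For testing one group model against another, the likelihood ratio of the maximal invariant is known to be an e-statistic with optimal worst-case growth (GROW) when the group is amenable. We ask whether it can nevertheless be improved at every parameter value. We show that it is admissible in all problems satisfying a moment condition if and only if the group is recurrent, and that the same criterion governs best invariant tests. The location-scale group is not recurrent, and we construct uniform improvements for all linear models that satisfy a nondegeneracy condition. In particular, the e-statistic of the one-sample t-test is the only GROW e-statistic, while those of the two-sample t-test and of linear regression are inadmissible. Finally, we show that in the Gaussian linear model none of these improvements is compatible with unrestricted invariant optional stopping.

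## 1. Introduction

We study whether the standard e-statistic for a group-invariant testing problem can be improved. A group $G$ acts on the data $X$, and each hypothesis is a single orbit:

$$
\mathcal H_0: X\sim \mathbf P_g,\ g\in G\qquad\text{vs.}\qquad \mathcal H_1: X\sim \mathbf Q_g,\ g\in G. \tag{1}
$$

The t-tests are the basic examples. Once the effect size is fixed under each hypothesis, the one-sample problem has this form for the scale group, and the two-sample problem has it for the location-scale group. The law of a maximal invariant $M$ does not depend on $g$, and its likelihood ratio

$$
T^M=\frac{d\mathbf Q^M}{d\mathbf P^M}(M) \tag{2}
$$

equals the Bayes factor with the right Haar prior.

Pérez-Ortiz, Lardy, de Heide and Grünwald (2022; PLHG from now on) proved that, for amenable $G$ and under regularity conditions, $T^M$ maximizes the worst-case expected logarithm among all e-statistics. This leaves open whether another e-statistic has a larger expected logarithm under *every* $\mathbf Q_g$, with an advantage that fades as $g$ goes to infinity. The James–Stein estimator improves on the minimax sample mean in just this way.

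An equivalent question is whether the GROW e-statistic is unique. PLHG (Section 5.2 and Appendix B) take it to be unique, and argue from this that e-statistics escape the ambiguities of right Haar priors.

We give three answers.

First, the property of $G$ that decides the question is *recurrence*. Under a moment condition, $T^M$ is admissible in every problem (1) if and only if the random walk on $G$ is recurrent. The same holds for the power of best invariant tests, for which the answer was known for the groups $\mathbb R^d$.

Second, inadmissibility is the typical situation in linear models with unknown scale, and one nuisance coefficient is enough. It affects the two-sample t-test, its Bayesian version with a Cauchy prior, and both applications in Section 4 of PLHG. Their optimality theorem stands, but uniqueness fails in these examples.

Third, optional stopping can restore uniqueness. In the Gaussian linear model, $T^M$ can be improved at each sample size. Yet it is the only sequence that is GROW at all sample sizes and valid under invariant stopping rules.

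Section 2 sets up the problem and reviews earlier work. Section 3 states the main results, and Section 4 applies them to normal models. Section 5 discusses what remains open, and Section 6 contains the proofs.

## 2. Preparation for the Main Results

### 2.1 Notation

We write $\mathbf E^{\mathbf P}_g$ and $\mathbf E^{\mathbf Q}_g$ for expectations under $\mathbf P_g$ and $\mathbf Q_g$. The unit of $G$ is $1$, and $\rho$ and $\lambda$ are right and left Haar measures. We put $\Phi(x)=x-1-\ln x$, which is nonnegative and vanishes only at $x=1$. The letter $C$ denotes constants that may change from line to line.

### 2.2 Group invariance

**Assumption 1.** The group $G$ is second countable, locally compact and compactly generated. The data have the form $X=(H,M)$, where $H\in G$ and $M$ takes values in a standard Borel space. The action is $g(H,M)=(gH,M)$, and $\mathbf P_g,\mathbf Q_g$ are the images of $\mathbf P_1,\mathbf Q_1$ under $g$. All these laws are equivalent to $\mu=\rho\otimes\mathbf Q^M$.

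Apart from compact generation, this follows from Assumption 1 of PLHG, after the change of variables in their Section 6.2. Every connected Lie group is compactly generated.

Fix a compact symmetric neighborhood $O$ of $1$ that generates $G$, and let $|g|=\min\{j\ge0:g\in O^j\}$. Draw $(H,M)$ from $\mathbf Q_1$. Given $M$, draw $\tilde H$ independently from the conditional law of $H$ given $M$ under $\mathbf P_1$. Set

$$
\Gamma=H\tilde H^{-1}.
$$

Thus $\Gamma$ is a draw from the right Haar posterior of the *null* model when the data come from $\mathbf Q_1$. Our moment condition is

$$
\mathbf E|\Gamma|^3<\infty. \tag{3}
$$

**Example 1 (t-tests).** In the one-sample problem $G=(\mathbb R^+,\cdot)$, and $H$ is the Euclidean norm of the sample. Here $1+|g|$ is comparable to $1+|\ln g|$, so (3) asks only for logarithmic moments. It holds for any two effect sizes. It also holds for testing effect size zero against a Cauchy prior on the effect size.

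### 2.3 Optimality criteria for e-statistics and tests

An e-statistic is a statistic $T\ge0$ with $\mathbf E^{\mathbf P}_g T\le1$ for all $g$. It is GROW if it maximizes $\inf_g\mathbf E_g^{\mathbf Q}\ln T$ (Grünwald, de Heide and Koolen, 2024). We write $T\succeq T^M$ if

$$
\mathbf E^{\mathbf Q}_g\ln (T/T^M)\ge0\quad\text{for all } g\in G. \tag{4}
$$

We call $T^M$ *admissible* if no e-statistic satisfies (4) with strict inequality for some $g$. Statistics that agree almost surely are identified.

If $T\succeq T^M$ and $T\ne T^M$, then by concavity $(T+T^M)/2$ satisfies (4) strictly for every $g$. Hence $T^M$ is admissible exactly when $T\succeq T^M$ forces $T=T^M$. When $\mathrm{KL}(\mathbf Q^M,\mathbf P^M)<\infty$, this says that $T^M$ *is the unique GROW e-statistic*.

A test is admissible if no test has rejection probability at most as large under all $\mathbf P_g$ and at least as large under all $\mathbf Q_g$, with one inequality strict. We call a critical value $c>0$ *regular* if

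$$
\Pr\{|1-c/T^M|\le\varepsilon\mid\Gamma\}\le\varepsilon L(\Gamma)\quad\text{for all }\varepsilon>0,
$$

for some $L\ge1$ with $\mathbf E[L(\Gamma)(1+|\Gamma|)^2]<\infty$. This bounds the density of $T^M$ near $c$.

### 2.4 Recurrent groups

Let $\zeta$ be the average of the normalized restriction of $\lambda$ to $O^2$ and its image under inversion. The group $G$ is *recurrent* if $\sum_t\zeta^{*t}$ gives infinite mass to some compact set. Otherwise it is *transient*.

A finitely generated group (Varopoulos, 1986) or a connected Lie group (Baldi, 1981) is recurrent exactly when $\lambda(O^j)=\mathcal O(j^2)$. Our proofs do not use this classification. It shows that compact groups, $\mathbb R$, $\mathbb R^2$ and the rigid motions of the plane are recurrent. The group $\mathbb R^3$, the location-scale group and the lower triangular groups of order at least two are amenable but transient.

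### 2.5 Previous and related work

Best invariant tests were shown to be admissible, under regularity conditions, for one translation parameter by Lehmann and Stein (1953) and for two by Brown and Fox (1974). Portnoy and Stein (1971) gave a counterexample in three or more dimensions.

The link between admissibility and recurrence is due to Brown (1971), for estimating a normal mean. Eaton (1992) gave a general sufficient condition in terms of a symmetric Markov chain. Our proof of sufficiency uses the method of Blyth (1951) and follows Eaton in bounding a Bayes risk by a Dirichlet form. The use of superharmonic functions to obtain improvements goes back to Stein (1981).

Stein (1964) found that the best equivariant estimator of a normal variance is inadmissible when the mean is unknown. Our Proposition 4 adapts the conditioning device of Brown (1968) and Brewster and Zidek (1974). Boisbunon and Maruyama (2014) proved a related result for Gaussian predictive densities.

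For a simple alternative, the log-optimal e-statistic is unique (Larsson, Ramdas and Ruf, 2025). For composite alternatives, Ram, Larsson, Ruf and Ramdas (2026) characterize the GROW value by duality. Invariant e-statistics for t-tests and regression are developed by Wang and Ramdas (2023) and Lindon et al. (2022). Corenflos (2026) studies the cost of validity in the full data filtration, whereas our stopping rules are invariant. Admissibility in Ramdas et al. (2020) refers to pointwise domination, which is much harder to achieve than (4).

## 3. Main Results

### 3.1 Admissibility and recurrence

A stripped-down problem shows where random walks enter. Suppose that we observe a step $s\sim\zeta$ and a point $H$, with $H=g$ under $\mathbf Q_g$ and $H=gs$ under $\mathbf P_g$. The maximal invariant $s$ carries no evidence. Now let $\gamma>0$ be superharmonic for the walk, and consider

$$
R=\gamma(H)/\gamma(Hs^{-1}).
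$$

Then $\mathbf E_g^{\mathbf P}R\le1$ and $\mathbf E_g^{\mathbf Q}[1/R]\le 1$ for every $g$. So $R$ is an e-statistic with nonnegative growth. Transience supplies a nonconstant $\gamma$. The main theorem shows that on a recurrent group no improvement is possible by any means.

**Theorem 1.** *Let $G$ be a second countable, locally compact, compactly generated group. The following are equivalent.*

*(a) $G$ is recurrent.*

*(b) In every problem (1) that satisfies Assumption 1 and (3), the e-statistic $T^M$ is admissible.*

*(c) In every such problem, the best invariant test $\mathbf 1\{T^M>c\}$ is admissible for every regular $c$.*

Some moment condition is necessary. The counterexample in the proof works for any transient symmetric step law, including heavy-tailed laws on $\mathbb R$.

**Example 1 (continued).** The scale group is recurrent. Hence the likelihood ratio of the one-sample t-statistic is the unique GROW e-statistic, and the one-sample Bayesian t-test of Jeffreys (1961) is admissible.

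### 3.2 Linear models with unknown scale

For a transient group, Theorem 1 produces one problem in which $T^M$ can be improved. For the groups that arise in linear models, we can treat a given problem directly.

Let $X=(B,V)\in\mathbb R^d\times\mathbb R^k$, with $d\ge1$ and $k\ge2$. Let $g=(\beta,\sigma)\in\mathbb R^d\times\mathbb R^+$ act by

$$
(B,V)\mapsto(\beta+\sigma B,\sigma V).
$$

In a regression, $B$ is the projection of the response on the nuisance covariates and $V$ is the residual. Put $S=\|V\|$, $M=V/S$ and $H=(B,S)$.

**Assumption 2.** The laws $\mathbf P_1$ and $\mathbf Q_1$ have continuous, strictly positive Lebesgue densities $p$ and $q$. For some $\nu,\eta>0$, the variable $\|X\|^\nu$ is integrable under both laws, and

$$
p(b,v)+q(b,v)\le C(1+\|b\|)^{-d-k-\nu}\quad\text{whenever }\|v\|\le\eta(1+\|b\|).
$$

This holds for i.i.d. samples of size at least three from location-scale families whose densities are continuous, positive and $\mathcal O(|x|^{-1-\varepsilon})$. Indeed, for small $\eta$ and large $\|b\|$, every observation in the stated region is of order $\|b\|$.

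Define functions of $M$ by

$$
D_a=\ln\frac{\mathbf E_1^{\mathbf Q}[S^{-a}\mid M]}{\mathbf E_1^{\mathbf P}[S^{-a}\mid M]}\quad(0<a<k),
$$

$$
D_0=\mathbf E_1^{\mathbf P}[\ln S\mid M]-\mathbf E_1^{\mathbf Q}[\ln S\mid M],\qquad D_k=\ln T^M.
$$

For $0<a<k$, the function $D_a$ is the change in the log Bayes factor when the right Haar prior $d\beta\,d\sigma/\sigma$ is multiplied by $\sigma^a$.

**Theorem 2.** *Suppose that Assumption 2 holds and that none of the $D_a$, $0\le a\le k$, is almost surely constant. Then there is an e-statistic $T$ such that*

$$
\mathbf E_g^{\mathbf Q}\ln(T/T^M)>0\quad\text{for every } g.
$$

**Example 1 (continued).** The two-sample t-test is the case $d=1$, $k=n-1$. Section 4.1 verifies the conditions. Its e-statistic is therefore inadmissible at every total sample size $n\geq3$.

### 3.3 Anytime-validity

Now let data arrive sequentially. Suppose that Assumption 1 holds for each $X^n=(H_n,M_n)$, $n\ge n_0$, and that $M_n$ is a function of $M_{n+1}$.

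A sequence $(T_n)_{n\ge n_0}$, with $T_n$ a statistic of $X^n$, is *valid under invariant stopping* if $T_\tau$ is an e-statistic for every bounded stopping time $\tau$ of the filtration $(\sigma(M_n))_{n\geq n_0}$. The $T_n$ themselves need not be invariant. The martingale $(T^{M_n})$ has this property.

**Assumption 3.** There are $c_n\in G$ such that $c_n^{-1}\Gamma_n\to1$ in probability and the variables $|c_n^{-1}\Gamma_n|$ are uniformly integrable.

In words, the posterior of the null model concentrates when the data come from the alternative. This is the usual behavior of a misspecified posterior (Berk, 1966).

**Theorem 3.** *Suppose that Assumption 3 holds. Let $(T_n)$ be valid under invariant stopping, and suppose that $T_N\succeq T^{M_N}$ for infinitely many $N$. Then*

$$
\mathbf E_g^{\mathbf P}[T_n\mid M_n]\le T^{M_n}\quad\text{for every } n\text{ and every } g. \tag{5}
$$

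*If, moreover, $H_n$ is complete and sufficient for the null and $\mathbf E^{\mathbf P}_gT_n=1$ for all $g$, then $T_n=T^{M_n}$.*

An improvement at a fixed sample size moves the bet between values of $M_n$ according to the observed $H_n$. Inequality (5) restricts this sharply, because each value of $M_n$ now has its own budget.

## 4. Testing normal distributions under group invariance

### 4.1 Linear regression

Consider the model

$$
y=\delta\sigma x+Z\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n).
$$

The design is fixed, $Z$ is an $n\times d$ matrix of rank $d\ge1$, the vector $x$ is not in the column space of $Z$, and $k=n-d\ge2$. We test $\delta=\delta_0$ against $\delta=\delta_1\neq\delta_0$.

After a rotation and a reparametrization of $\beta$, the data are independent vectors

$$
B\sim N(\beta,\sigma^2I_d),\qquad V\sim N(\delta\sigma\xi,\sigma^2I_k),
$$

where $\xi\ne0$ is known. Assumption 2 holds.

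Put $u=\langle\xi,M\rangle$. At $\sigma=1$, the conditional density of $S$ given $M$ is proportional to $s^{k-1}e^{-s^2/2+\delta us}$. Each $D_a$ is thus a smooth function of $u$. Its derivative at $u=0$ is $\delta_1-\delta_0$ times

$$
-\mathrm{Cov}(\ln S,S)\ \ (a=0),\qquad \frac{\mathrm{Cov}(S^{-a},S)}{\mathbf ES^{-a}}\ \ (0<a<k),\qquad \mathbf ES\ \ (a=k),
$$

where $S\sim\chi_k$. None of these vanishes. By Theorem 2, *the regression e-statistic is inadmissible for all $\delta_0\ne\delta_1$*.

The same conclusion holds for testing $\delta=0$ against a nondegenerate symmetric prior on $\delta$ with a finite moment of some positive order. Here the mixture is taken in the orthogonalized parametrization above. The factor $e^{\delta us}$ is replaced by $\Lambda(us)$, where $\Lambda$ is even, strictly increasing on $[0,\infty)$, and satisfies $\Lambda(t)\le e^{t^2/(2\|\xi\|^2)}$.

Each $D_a$ is then continuous near $u=0$. For $u\neq0$ the tilt $\Lambda(us)$ is strictly increasing in $s$, so $D_a(u)\ne D_a(0)$. This covers normal priors and the Cauchy prior of the two-sample Bayesian t-test (Rouder et al., 2009).

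For a zero null and a point alternative, the improvement has a simple form.

**Proposition 4.** *Let $\delta_0=0$, fix $c>0$, and let $A=\{\|B\|\le cS\}$. Define*

$$
T=T^M\,\frac{\mathbf Q_1(A\mid M)}{\mathbf Q_1(A)}\ \text{ on } A,\qquad T=T^M\ \text{ on } A^c .
$$

*Then, for every $g$, we have $\mathbf E^{\mathbf P}_gT=1$ and*

$$
\mathbf E_g^{\mathbf Q}\ln(T/T^M)\ \ge\ \mathbf Q_g(A)\,\mathrm{KL}\big(\mathbf Q_1^{M\mid A},\mathbf Q^M\big)>0 .
$$

In this model, Theorem 3 gives uniqueness without the requirement $\mathbf E^{\mathbf P}_gT_n=1$.

**Corollary 5.** *Let the observations arrive one at a time, with $(Z_n'Z_n)^{-1}\to0$, and test $\delta=0$ against $\delta=\delta_1$. If $(T_n)$ is valid under invariant stopping and $T_n\succeq T^{M_n}$ for infinitely many $n$, then $T_n=T^{M_n}$ for each of those $n$.*

### 4.2 The lower triangular group

Let $X_1,\dots,X_n$ be i.i.d. $N(L\delta,LL')$ in $\mathbb R^r$, where $n>r$ and $L$ is an unknown lower triangular matrix with positive diagonal. We test $\delta=0$ against a fixed vector $\delta$, as in Section 4.1 of PLHG.

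Given the first $j-1$ coordinates of the observations, the $j$-th coordinates follow the model of Section 4.1. The covariate of interest is $x=(1,\dots,1)'$, the effect size is $\delta_j$, and there are $j-1$ nuisance covariates.

In terms of $\Psi=L^{-1}$, the right Haar prior is $\prod_j\Psi_{jj}^{-j}\,d\Psi$. The $j$-th row of $\Psi$ begins with $(-\beta_j',1)/\sigma_j$, so this prior equals $\prod_j d\beta_j\,d\sigma_j/\sigma_j$. Hence $T^M$ is the product of the $r$ regression e-statistics, and each has conditional mean one under the null.

We may replace the $j$-th factor by the statistic of Proposition 4. It follows that *$T^M$ is inadmissible whenever $\delta_j\neq0$ for some $j\ge2$*.

### 4.3 Normal against Student errors

Test the normal location-scale family against the Student family with $f$ degrees of freedom, using $n\ge f+2$ observations. Under the null, $M$ is uniform and independent of $S$. Under the alternative, with Student density $t_f$, the density of $(S,M)$ is proportional to

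$$
s^{n-2}\int\prod_i t_f(b+sm_i)\,db.
$$

This is at most $Cs^{n-2}$ for every $m$. At a configuration $m^*$ with $n-1$ equal entries, it is at least $s^{n-3-f}/C$ for large $s$, and so is not integrable in $s$.

By Fatou's lemma, $T^M\to\infty$ as $M\to m^*$. The upper bound then gives $\mathbf E_1^{\mathbf Q}[S^{-a}\mid M]\to0$ for $0<a<k$, and $\mathbf E_1^{\mathbf Q}[\ln S\mid M]\to\infty$. No $D_a$ is constant, so Theorem 2 applies. It also applies with the hypotheses interchanged.

## 5. Discussion and Future Work

### 5.1 Individual problems

Theorem 1 classifies groups. On a transient group, a particular problem can still have an admissible $T^M$, as happens when $H$ given $M$ has the same law under both hypotheses. Theorem 2 gives a sufficient condition for inadmissibility in linear models. We do not have a necessary and sufficient condition for an individual problem on an arbitrary group.

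We have also not optimized the gains, and we do not claim that the improved e-statistics are admissible. Like Stein's estimators, they depend on a choice of origin for the nuisance parameter.

### 5.2 The role of optional stopping

Fixed-sample growth does not single out the right Haar Bayes factor for regression. By Corollary 5, growth together with optional stopping does. Two extensions remain open. One is to priors on the effect size, for which Assumption 3 generally fails. The other is to competitors that are valid only in a filtration that does not contain the maximal invariants.

## 6. Proofs

Write $\tilde{\mathbf Q}_g=T^M\mathbf P_g$. Under this law, $M$ has distribution $\mathbf Q^M$, and $H$ given $M$ is distributed as under $\mathbf P_g$. Thus $T=RT^M\geq0$ is an e-statistic exactly when $\mathbf E_g^{\tilde{\mathbf Q}}R\le1$ for all $g$. We begin with two lemmas.

**Lemma 6.** *Let $a,b$ be positive densities, with respect to a common measure, with the same finite mass and with $\int a\ln(a/b)<\infty$. Suppose that $a$ is the density of a mixture of the $\mathbf Q_g$. If $R\ge0$ satisfies $\int Rb\le\int b$ and $\mathbf E_g^{\mathbf Q}\ln R\ge0$ for all $g$, then*

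$$
\int a\,\Phi(Rb/a)\le\int a\ln(a/b).
$$

*Proof.* The function $a\ln^+R\le Rb+a\ln^+(a/b)$ is integrable. Fubini's theorem therefore gives $\int a\ln R\ge0$. Now expand

$$
\int a\,\Phi(Rb/a)=\int Rb-\int a-\int a\ln R+\int a\ln(a/b).\qquad\square
$$

**Lemma 7.** *For positive $\pi_0,\pi_1\in L^1(\rho)$, the mixtures $\int\mathbf Q_g\pi_1(g)\,d\rho(g)$ and $\int\tilde{\mathbf Q}_g\pi_0(g)\,d\rho(g)$ have $\mu$-densities*

$$
\bar q(h,m)=\mathbf E[\pi_1(hH^{-1})\mid M=m],\qquad \bar p(h,m)=\mathbf E[\pi_0(h\tilde H^{-1})\mid M=m].
$$

*If $J(x,y,m)\ge0$ is convex in $(x,y)$, then*

$$
\int J(\bar q,\bar p,m)\,d\mu\le\mathbf E\int J\big(\pi_1(g),\pi_0(g\Gamma),M\big)\,d\rho(g). \tag{6}
$$

*Proof.* The densities follow from the substitutions $h=gH$ and $h=g\tilde H$, which preserve $\rho$. For (6), apply Jensen's inequality given $M$, and substitute $h=gH$. $\square$

Put $J_0(x,y)=x\ln(x/y)-x+y$. If $\pi_0$ and $\pi_1$ have equal mass, and $RT^M\succeq T^M$ is an e-statistic, the two lemmas give

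$$
\int\bar q\,\Phi(R\bar p/\bar q)\,d\mu\le\mathbf E\int J_0\big(\pi_1(g),\pi_0(g\Gamma)\big)\,d\rho(g). \tag{7}
$$

The volume $\lambda(O^j)$ grows at most exponentially. So for large $\alpha$ there is a probability density $\kappa(g)\propto e^{-\alpha|g|}$, with respect to $\lambda$, under which all moments of $|g|$ are finite. For bounded $f\geq0$, not almost everywhere zero, define

$$
\mathsf Sf(g)=\int \kappa(t)f(gt)\,d\lambda(t)=\int\kappa(g^{-1}t)f(t)\,d\lambda(t).
$$

This function is positive, has the same $\rho$-integral as $f$, and satisfies

$$
|\ln \mathsf Sf(gs)-\ln \mathsf Sf(g)|\le\alpha|s|. \tag{8}
$$

### 6.1 Proofs of Theorem 3, Proposition 4 and Corollary 5

*Proof of Theorem 3.* Let $f$ be a continuous, compactly supported probability density with respect to $\rho$. For $0<\varepsilon<1$, put $\pi_0=(1-\varepsilon)f+\varepsilon\mathsf Sf$. This density is continuous and comparable to $\mathsf Sf$. By (8) and dominated convergence, the function

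$$
j(s)=\int\pi_0(g)\ln\frac{\pi_0(g)}{\pi_0(gs)}\,d\rho(g)
$$

is continuous, vanishes at $1$, and is at most $C(1+|s|)$.

At sample size $N$, take $\pi_1(g)=\pi_0(gc_N)$. The right side of (7) is then $\mathbf Ej(c_N^{-1}\Gamma_N)$, which tends to zero by Assumption 3. Write $R_N=T_N/T^{M_N}$. Since $\Phi(x)\ge(1-x)_+^2/2$, we get

$$
\int(\bar q_N-R_N\bar p_N)_+\,d\mu_N\to0
$$

along the sample sizes at which $T_N\succeq T^{M_N}$.

Fix $n$ and $A\in\sigma(M_n)$. The probability $\mathbf Q(A)=\mathbf Q_g(A)$ does not depend on $g$. Along the same sample sizes,

$$
\liminf_N\int\pi_0(g)\,\mathbf E_g^{\mathbf P}[T_N\mathbf 1_{A^c}]\,d\rho(g)=\liminf_N\int_{A^c}R_N\bar p_N\,d\mu_N\ge\mathbf Q(A^c).
$$

The rule that stops at $n$ on $A$ and at $N>n$ otherwise is an invariant stopping time. Hence

$$
\mathbf E_g^{\mathbf P}[T_n\mathbf 1_A]+\mathbf E_g^{\mathbf P}[T_N\mathbf 1_{A^c}]\le1 .
$$

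Integrate against $\pi_0$, let $N\to\infty$, and then let $\varepsilon\to0$. This gives

$$
\int f(g)\,\mathbf E_g^{\mathbf P}[T_n\mathbf 1_A]\,d\rho(g)\le\mathbf Q(A).
$$

The map $g\mapsto\mathbf P_g$ is continuous in total variation, by continuity of translations in $L^1$. So $g\mapsto\mathbf E_g^{\mathbf P}[T_n\mathbf 1_A]$ is lower semicontinuous. Since $f$ is arbitrary, for every $g$,

$$
\mathbf E_g^{\mathbf P}[T_n\mathbf 1_A]\le\mathbf Q(A)=\mathbf E_g^{\mathbf P}[T^{M_n}\mathbf 1_A].
$$

This is (5).

If $\mathbf E^{\mathbf P}_gT_n=1$ for all $g$, equality must hold. Sufficiency and completeness then give $\mathbf E^{\mathbf P}[(T_n-T^{M_n})\mathbf 1_A\mid H_n]=0$ for every $A$. Thus $T_n-T^{M_n}$ integrates to zero over every rectangle in $(H_n,M_n)$, and so vanishes. $\square$

*Proof of Proposition 4.* Under the null, $M$ is independent of $(B,S)$, and $\mathbf E^{\mathbf P}[T^M\mathbf Q_1(A\mid M)]=\mathbf Q_1(A)$. So $T$ has conditional mean one given $(B,S)$.

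Put $\theta=\beta/\sigma$, let $N$ be standard normal in $\mathbb R^d$, and define

$$
r_\theta(s)=\frac{\Pr\{\|N+\theta\|\le cs\}}{\Pr\{\|N\|\le cs\}}.
$$

This ratio is nondecreasing in $s$, because the noncentral chi-square density divided by the central one is nondecreasing. We have

$$
\frac{\mathbf Q_g(A\mid M)}{\mathbf Q_1(A\mid M)}=\mathbf E_1^{\mathbf Q}[r_\theta(S)\mid M,A].
$$

Given $M$, with or without conditioning on $A$, the law of $S$ belongs to an exponential family with natural parameter $\delta_1u$. Hence the last display is nondecreasing in $\delta_1u$, and $\mathbf Q_1(A\mid M)$ is strictly increasing in $\delta_1u$.

The last display is proportional to the density of $\mathbf Q_g^{M\mid A}$ with respect to $\mathbf Q_1^{M\mid A}$. Nondecreasing functions of one variable have nonnegative covariance, so

$$
\mathbf E_g^{\mathbf Q}\Big[\ln\frac{\mathbf Q_1(A\mid M)}{\mathbf Q_1(A)}\,\Big|\,A\Big]\ge\mathbf E_1^{\mathbf Q}\Big[\ln\frac{\mathbf Q_1(A\mid M)}{\mathbf Q_1(A)}\,\Big|\,A\Big]=\mathrm{KL}\big(\mathbf Q_1^{M\mid A},\mathbf Q^M\big)>0.
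$$

Multiply by $\mathbf Q_g(A)$. $\square$

*Proof of Corollary 5.* We first check Assumption 3 in the original coordinates. The group law is $(\beta,\sigma)(\beta',\sigma')=(\beta+\sigma\beta',\sigma\sigma')$. We take $H_n=(\hat\beta,S)$, where $\hat\beta$ is the least squares estimate under the null, and write $\tilde H_n=(\tilde\beta,\tilde S)$.

Let $c_n=(b_n,r_n)$, with $b_n=\mathbf E_1^{\mathbf Q}\hat\beta$ and $r_n^2=\mathbf E_1^{\mathbf Q}S^2/k\ge1$. Then

$$
c_n^{-1}\Gamma_n=\Big(\frac{\hat\beta-b_n}{r_n}-\varrho\tilde\beta,\ \varrho\Big),\qquad\varrho=\frac{S}{r_n\tilde S}.
$$

Both $\hat\beta-b_n$ and $\tilde\beta$ have law $N(0,(Z_n'Z_n)^{-1})$, and they are independent of $\varrho$. The variables $S^2$ and $\tilde S^2$ have relative variance at most $4/k$, so $\varrho\to1$ in probability.

For $k\ge4$ we have $\mathbf E\varrho^2\le2$. The Poisson representation of the noncentral chi-square law gives $\mathbf E\varrho^{-2}\le3$. Since $|(\beta,\sigma)|\le C(1+\|\beta\|+|\ln\sigma|)$, Assumption 3 follows.

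Now fix $n$ with $T_n=RT^{M_n}\succeq T^{M_n}$, and use the coordinates $(B,S,M)$ of Section 4.1. By (5), Fubini's theorem and lower semicontinuity in $g$, for almost every $m$,

$$
\mathbf E_g^{\mathbf P}R(B,S,m)\le1\quad\text{for all } g. \tag{9}
$$

Take independent $N\sim N(0,I_d)$, $S_0\sim\chi_k$ and $(S_1,M)$, where the last pair has the law of $(S,M)$ under $\mathbf Q_1$. For $K\ge1$, consider the random vectors

$$
\big((K\vee S_0)N,\ S_0S_1,\ M\big)\qquad\text{and}\qquad\big((K\vee S_1)N,\ S_0S_1,\ M\big).
$$

Let $a_K$ and $b_K$ be their densities with respect to the product of Lebesgue measure and the law of $(S_0S_1,M)$.

The first vector follows a mixture of the $\mathbf Q_g$, with $\sigma=S_0$ and $\beta\sim N(0,(K^2-\sigma^2)_+I_d)$. Given $M$, the second follows a mixture of null laws of the same kind, with $\sigma=S_1$. By (9), $\int Rb_K\le1$.

Lemma 6 and the data processing inequality give

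$$
\int a_K\,\Phi(Rb_K/a_K)\le\frac d2\,\mathbf E\,\Phi\Big(\frac{(K\vee S_0)^2}{(K\vee S_1)^2}\Big).
$$

The variable inside the expectation vanishes unless $S_0\vee S_1>K$, and it is at most $2+S_0^2+S_1^2$. Since $S_0$ and $S_1$ have Gaussian tails, the right side is $o(K^{-d})$.

By bounded convergence, $(2\pi)^{d/2}K^da_K$ and $(2\pi)^{d/2}K^db_K$ both tend to $1$ pointwise. Multiplying the inequality by $(2\pi)^{d/2}K^d$ and applying Fatou's lemma gives $\int\Phi(R)=0$. Thus $R=1$. $\square$

### 6.2 Proof of Theorem 2

We construct a bounded statistic $U$ such that, for all $g$,

$$
\mathbf E_g^{\tilde{\mathbf Q}}U\le0,\qquad \mathbf E_g^{\mathbf Q}U>0,\qquad \mathbf E_g^{\mathbf Q}U^2\le C\,\mathbf E_g^{\mathbf Q}U. \tag{10}
$$

Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the statistic $T=(1+\varepsilon U)T^M$ then proves the theorem for small $\varepsilon>0$.

Say that a random variable *separates* if its mean is positive under $\mathbf Q_1$ and negative under $\tilde{\mathbf Q}_1$. Let $\mathcal V$ be the space of functions $w(M)$ such that $w$ and $wT^M$ are both bounded. Let $\omega$ be the surface measure on the unit sphere of $\mathbb R^k$.

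The statistic $U$ will be a function of $M$ and $Y=\|X\|/S\ge1$. Put $\theta=\beta/\sigma$ and

$$
W_\theta=\frac{\|(B+\theta,V)\|}{(1+\|\theta\|)\,S},\qquad W_\infty=\frac1S .
$$

The law of $(Y,M)$ at $g=(\beta,\sigma)$ is the law of $((1+\|\theta\|)W_\theta,M)$ at $g=1$. The map $\theta\mapsto W_\theta$ is continuous on the compact space $\mathbb R^d\cup\{\infty\}$, and

$$
\frac1{1+2\|X\|}\le W_\theta\le\frac{1+\|X\|}{S}. \tag{11}
$$

For the lower bound, use $1+\|\theta\|\le1+\|X\|+\|(B+\theta,V)\|$ and $\|(B+\theta,V)\|\ge S$.

**Step 1: exponents near $k$.** Outside the region $S\le\eta(1+\|B\|)$, the upper bound in (11) is bounded. Inside that region, for $0<a<k$, the integral of its $a$-th power under $\mathbf P_1$ or $\mathbf Q_1$ is at most

$$
C\int(1+\|b\|)^{a-d-k-\nu}\int_0^{\eta(1+\|b\|)}s^{k-1-a}\,ds\,db\le\frac{C}{k-a}\int(1+\|b\|)^{-d-\nu}\,db. \tag{12}
$$

These moments are therefore finite.

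As $a\uparrow k$, the measure $(k-a)s^{k-1-a}ds$ converges, on each interval $[0,s_0]$, to a unit mass at zero. The estimate (12) justifies dominated convergence in $b$. So, for $w\in\mathcal V$,

$$
(k-a)\,\mathbf E_1^{\mathbf Q}[wW_\theta^a]\to\int w\,d\omega\cdot\int\Big(\frac{\|b+\theta\|}{1+\|\theta\|}\Big)^kq(b,0)\,db ,
$$

where the ratio is read as $1$ at $\theta=\infty$. The argument applies along every convergent sequence of values of $\theta$, so the convergence is uniform in $\theta$. The last integral is continuous and positive on $\mathbb R^d\cup\{\infty\}$. The same statement holds under $\tilde{\mathbf Q}_1$, with $wT^M$ and $p$ in place of $w$ and $q$ on the right.

Since $T^M$ is not constant, there is $w^*\in\mathcal V$ with $\int w^*\,d\omega>0>\int w^*T^M\,d\omega$. We can therefore fix $a_1\in(0,k)$ such that

$$
w^*W_\theta^{a_1}\ \text{ separates for every }\theta\in\mathbb R^d\cup\{\infty\}. \tag{13}
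$$

**Step 2: the remaining exponents.** Consider pairs $w,v\in\mathcal V$ with $\int v\,d\mathbf Q^M=0$, and put

$$
\ell_{a,w,v}(x)=w\,e^{ax}+v\int_0^xe^{ar}\,dr .
$$

We claim that, for each $a\in[0,a_1]$, some pair makes $\ell_{a,w,v}(-\ln S)$ separate.

For $a>0$, take $v=0$. The means of $wS^{-a}$ under $\mathbf Q_1$ and $\tilde{\mathbf Q}_1$ are linearly independent functionals of $w$, because $D_a$ is not constant. So a suitable $w$ exists.

For $a=0$, choose $v$ with mean zero and $\int vD_0\,d\mathbf Q^M>0$. The mean of $-v\ln S$ is then larger under $\mathbf Q_1$ than under $\tilde{\mathbf Q}_1$. Adding $w$ shifts both means by the same arbitrary amount, which proves the claim.

By dominated convergence, a pair that works for one $a$ works on an open interval around it. For fixed $a$, the pairs that work form a convex set. A finite partition of unity therefore gives $a_0\in(0,\nu)$ and a continuous path $a\mapsto(w_a,v_a)$ on $[-a_0,a_1]$, lying in a finite-dimensional space, such that $\ell_a(-\ln S)$ separates for every $a$. Here $\ell_a=\ell_{a,w_a,v_a}$. By (13), we can take $(w_{a_1},v_{a_1})=(w^*,0)$.

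By (11), (12) and Assumption 2, the variable

$$
\sup_\theta\ (1+|\ln W_\theta|)\max\{W_\theta^{a_1},W_\theta^{-a_0}\} \tag{14}
$$

is integrable under $\mathbf P_1$ and $\mathbf Q_1$. By continuity and compactness, there are $\varepsilon_0>0$ and $\theta_0<\infty$ such that

$$
\mathbf E_1^{\mathbf Q}\ell_a(\ln W_\theta)\ge2\varepsilon_0,\qquad\mathbf E_1^{\tilde{\mathbf Q}}\ell_a(\ln W_\theta)\le-2\varepsilon_0 \tag{15}
$$

whenever $-a_0\le a\le a_1$ and $\|\theta\|\ge\theta_0$.

**Step 3: varying the exponent slowly.** Let $a(t)$ equal $a_1$ for $t\le0$, equal $-a_0$ for $t\ge L$, and be linear in between. Define

$$
F(t)=\exp\int_0^ta(r)\,dr,\qquad u(t,m)=F(t)w_{a(t)}(m)-\int_t^\infty F(r)v_{a(r)}(m)\,dr .
$$

Set $U=u(\ln(Y/K),M)$. We choose $L$ first and $K$ second.

Write $t=\ln((1+\|\theta\|)/K)$ and $x=\ln W_\theta$. Every $v_a$ has mean zero, so

$$
\frac{\mathbf E_g^{\mathbf Q}U}{F(t)}=\mathbf E_1^{\mathbf Q}\Big[\frac{F(t+x)}{F(t)}w_{a(t+x)}+\int_0^x\frac{F(t+r)}{F(t)}v_{a(t+r)}\,dr\Big]. \tag{16}
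$$

The same identity holds for $\tilde{\mathbf Q}$. Since $F(t+r)/F(t)\le\max\{e^{a_1r},e^{-a_0r}\}$, both the integrand and its product with $T^M$ are bounded by a fixed multiple of (14).

As $L\to\infty$, the difference between the integrand and $\ell_{a(t)}(x)$ tends to zero, uniformly over all $t$ and over bounded $x$. For each sample point, (11) keeps $x$ bounded as $\theta$ varies. By dominated convergence and (15), we can fix $L$ such that

$$
\mathbf E_g^{\mathbf Q}U\ge\varepsilon_0F(t),\qquad \mathbf E_g^{\tilde{\mathbf Q}}U\le-\varepsilon_0F(t) \tag{17}
$$

for all $K$ and all $\|\theta\|\ge\theta_0$.

Now let $K\to\infty$, with $\|\theta\|\le\theta_0$. Then $t\to-\infty$ uniformly, and the integrand in (16) tends to $w^*W_\theta^{a_1}$. By (13) and dominated convergence, (17) also holds for these $\theta$ once $K$ is large and $\varepsilon_0$ is reduced. Fix such a $K$.

**Step 4: the second moment.** For $r\ge-\ln K$ we have $|u(r,m)|\le Ce^{-a_0r}$. Hence $|U|\le CY^{-a_0}$, and $U$ is bounded. By (11),

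$$
\mathbf E_g^{\mathbf Q}U^2\le C\,\mathbf E_g^{\mathbf Q}Y^{-a_0}\le C(1+\|\theta\|)^{-a_0}\le CF(t).
$$

Together with (17), this proves (10). $\square$

### 6.3 Proof of the main theorem, Theorem 1

Write $f^s(g)=f(gs)$ and $\mathsf Af=\int f^s\,d\zeta(s)$. Norms and inner products below refer to $L^2(\rho)$. Right translations are unitary and $\zeta$ is symmetric. Hence $\mathsf A$ is a self-adjoint contraction, and

$$
\langle f,(I-\mathsf A)f\rangle=\frac12\int\|f-f^s\|^2\,d\zeta(s).
$$

The next lemma supplies the priors for Blyth's method.

**Lemma 8.** *If $G$ is recurrent, there are integrable functions $0<\pi^{(i)}\le1$ and numbers $\eta_i\to0$ such that $\pi^{(i)}\to1$ pointwise and, for all $g,s$,*

$$
|\ln\pi^{(i)}(gs)-\ln\pi^{(i)}(g)|\le\alpha|s|,\qquad\big\|\sqrt{\pi^{(i)}}-(\sqrt{\pi^{(i)}})^s\big\|\le\eta_i(1+|s|).
$$

*Proof.* Let $K_0$ be a compact set with $\sum_t\zeta^{*t}(K_0)=\infty$. Choose a continuous, compactly supported $\chi\ge0$ with $\int\chi\,d\rho=1$ that is positive on $O\cup OK_0$. Then $\langle\chi,\chi^s\rangle$ is bounded away from zero for $s\in K_0$. Consequently,

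$$
I_z=\big\langle\chi,(I-z\mathsf A)^{-1}\chi\big\rangle\to\infty\quad\text{as } z\uparrow1.
$$

The function $f_z=(I-z\mathsf A)^{-1}\chi/I_z$ is nonnegative and satisfies

$$
\langle\chi,f_z\rangle=1,\qquad\langle f_z,(I-\mathsf A)f_z\rangle\le z^{-1}\langle f_z,(I-z\mathsf A)f_z\rangle=\frac1{zI_z}\to0 .
$$

The function $N_z(s)=\|f_z-f_z^s\|$ is symmetric and subadditive. For $s\in O$, average the inequality $N_z(s)\le N_z(st)+N_z(t)$ over $t\in O$. Since $\zeta$ dominates a multiple of $\lambda$ on $O^2$, this shows that $\varepsilon_z=\sup_{s\in O}N_z(s)\to0$. Thus $N_z(s)\le\varepsilon_z|s|$ for all $s$.

For any compact set $K$ that contains the support of $\chi$,

$$
\int_K\int_K\big(f_z(g)-f_z(g')\big)^2\,d\lambda(g')\,d\rho(g)\le\int_{K^{-1}K}N_z(s)^2\,d\lambda(s)\to0 .
$$

Together with $\langle\chi,f_z\rangle=1$, this gives $f_z\to1$ in $L^2(K)$. Choose $z_i\uparrow1$ along which $f_{z_i}\to1$ almost everywhere, and put

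$$
f_i=f_{z_i}\wedge1,\qquad \pi^{(i)}=\mathsf S(f_i^2).
$$

Then $\pi^{(i)}$ is integrable, lies in $(0,1]$, and tends to $1$ pointwise. The first bound of the lemma is (8).

Truncation does not increase increments. The reverse triangle inequality in $L^2(\kappa\,d\lambda)$ therefore gives

$$
\big\|\sqrt{\pi^{(i)}}-f_i\big\|^2\le\int\kappa(t)\,\|f_i^t-f_i\|^2\,d\lambda(t)\le C\varepsilon_{z_i}^2 .
$$

The second bound follows from the triangle inequality. $\square$

**(a) implies (b).** Let $RT^M\succeq T^M$ be an e-statistic. Apply (7) with $\pi_0=\pi_1=\pi^{(i)}$. The elementary inequality

$$
J_0(x,y)\le\big(2+|\ln(x/y)|\big)(\sqrt x-\sqrt y)^2,
$$

together with Lemma 8 and (3), gives

$$
\int\bar q_i\,\Phi(R\bar p_i/\bar q_i)\,d\mu\le\eta_i^2\,\mathbf E\big[(2+\alpha|\Gamma|)(1+|\Gamma|)^2\big]\to0 .
$$

By bounded convergence, $\bar q_i\to1$ and $\bar p_i\to1$ pointwise. Fatou's lemma gives $\int\Phi(R)\,d\mu=0$, so $R=1$.

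**(a) implies (c).** Let $\phi=\mathbf 1\{T^M>c\}$, and let $\psi$ be a test that is at least as good under every $\mathbf P_g$ and every $\mathbf Q_g$. Put $\Delta=\psi-\phi$ and $w=|1-c/T^M|$. Then $\Delta\,(1-c/T^M)=-|\Delta|w$.

Integrating $\mathbf E_g^{\mathbf Q}\Delta-c\,\mathbf E_g^{\mathbf P}\Delta\ge0$ against $\pi^{(i)}$ gives

$$
\int|\Delta|\,w\,\bar p_i\,d\mu\le\int\Delta\,(\bar q_i-\bar p_i)\,d\mu .
$$

Since $|\Delta|\le1$, it follows that

$$
\frac12\int|\Delta|\,w\,\bar p_i\,d\mu\le\int\big(|\bar q_i-\bar p_i|-w\bar p_i/2\big)_+\,d\mu. \tag{18}
$$

Apply (6) with $J=(|x-y|-wy/2)_+$. Regularity of $c$ gives

$$
\mathbf E[J(x,y,M)\mid\Gamma]\le|x-y|\min\Big\{1,\frac{2L(\Gamma)|x-y|}{y}\Big\}\le18L(\Gamma)(\sqrt x-\sqrt y)^2 .
$$

For the last step, treat $x\le4y$ and $x>4y$ separately.

The right side of (18) is thus at most $18\eta_i^2\,\mathbf E[L(\Gamma)(1+|\Gamma|)^2]$, which tends to zero. By Fatou's lemma, $\int|\Delta|w\,d\mu=0$. Regularity implies that $w>0$ almost surely, so $\psi=\phi$.

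**If $G$ is transient, both (b) and (c) fail.** Let $\chi\ge0$ be continuous, compactly supported and nonzero. By transience, $\gamma_0=\sum_{t\ge0}\mathsf A^t\chi$ is finite everywhere. It satisfies $\mathsf A\gamma_0\le\gamma_0$ and $\mathsf A^t\gamma_0\to0$.

Put $\gamma=1+(\gamma_0\wedge1)$. Then $1\le\gamma\le2$, $\mathsf A\gamma\le\gamma$ and $\mathsf A^t\gamma\to1$. Since $\gamma>1$ on a nonempty open set, we must have $\mathsf A\gamma<\gamma$ on a set of positive measure.

Let $E\sim\kappa\,d\lambda$, $s\sim\zeta$ and $W$ be independent. The data are $H$ and $M=(s,W)$, with

$$
\mathbf P_g:\ H=gEs,\ W\sim N(0,1);\qquad\qquad\mathbf Q_g:\ H=gE,\ W\sim N(1,1).
$$

Assumption 1 holds, and $T^M=e^{W-1/2}$. Moreover $\Gamma=Es^{-1}\tilde E^{-1}$, where $\tilde E$ is an independent copy of $E$. So all moments of $|\Gamma|$ are finite. Since $W$ is independent of $\Gamma$, every $c>0$ is regular.

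Let $R=\gamma(H)/\gamma(Hs^{-1})\in[1/2,2]$. The law $\zeta$ is symmetric and $E$ has a positive density. Hence, for every $g$,

$$
\mathbf E_g^{\mathbf P}R=\mathbf E_g^{\mathbf Q}[1/R]=\mathbf E\,\frac{\mathsf A\gamma(gE)}{\gamma(gE)}<1. \tag{19}
$$

As $R$ is independent of $W$, the product $RT^M$ is an e-statistic. Jensen's inequality gives $\mathbf E_g^{\mathbf Q}\ln R>0$ for every $g$. So (b) fails.

Finally, let $w_0=\ln c+1/2$, and let $\bar N$ be the standard normal upper tail function. The test $\mathbf 1\{R^\varepsilon T^M>c\}$ has rejection probabilities $\mathbf E_g^{\mathbf P}F_0(R)$ and $\mathbf E_g^{\mathbf Q}F_1(1/R)$, where

$$
F_0(r)=\bar N(w_0-\varepsilon\ln r),\qquad F_1(r)=\bar N(w_0-1+\varepsilon\ln r).
$$

For small $\varepsilon>0$, differentiation shows that on $[1/2,2]$ the function $F_0$ is strictly increasing and concave, and $F_1$ is strictly decreasing and convex. By (19) and Jensen's inequality, the two rejection probabilities are less than $F_0(1)$ and greater than $F_1(1)$, respectively. These values are the size and the power of $\mathbf 1\{T^M>c\}$. So (c) fails. $\square$
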